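\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Simple Proofs of the Price of EF1 for Two and Three Agents\\
with Normalized Additive Ternary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the welfare cost of envy-freeness up to one item (EF1) when valuations are additive and normalized, and all item values lie in a common set $\{0,b,a\}$. Kyropoulou and Voudouris gave the price of EF1 as $12/11$ for two agents and placed it between $1.2$ and $1.256$ for three. We give short counting proofs of these bounds, with $5/4$ in place of $1.256$. A small addition to the argument shows that the price for three agents is exactly $6/5$. All our allocations can be computed in polynomial time.
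\end{abstract}

\textbf{Keywords:} Fair division; Price of EF1; Ternary valuations

\section{Introduction}
Giving every item to an agent who values it most maximizes the total value, but it can leave some agents with very little. How much value must be sacrificed to make the outcome fair is a basic question in the division of indivisible goods; see \citep{survey} for an overview of the area. In this note we answer it by elementary counting for two and three agents whose valuations are additive, normalized and ternary, a setting introduced in this context by \citet{KV}.

\subsection{The General Model}\label{sec:model}
There are $n$ {\em agents} and a finite nonempty set $M$ of {\em indivisible items}. Agent $i$ has value $v_i(g)\geq 0$ for item $g$, and she {\em likes} $g$ if $v_i(g)>0$. Every item is liked by someone. Throughout, the valuations are
\begin{itemize}
\item {\em additive}: $v_i(S)=\sum_{g\in S}v_i(g)$ for all $S\subseteq M$;
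\item {\em normalized}: $v_i(M)$ is the same for all agents $i$;
\item {\em ternary}: $v_i(g)\in\{0,b,a\}$ for all $i$ and $g$, where $a>b>0$ are part of the instance.
\end{itemize}
An {\em allocation} $\mathbf{A}=(A_1,\dots,A_n)$ gives the agents pairwise disjoint bundles of items. Our fairness criterion goes back to \citet{LMMS} and \citet{Budish}.

\begin{definition}
Agent $i$ is {\em EF1 towards} agent $j$ if $A_j=\varnothing$ or $v_i(A_i)\geq v_i(A_j\setminus\{g\})$ for some $g\in A_j$. An allocation is {\em EF1} if this holds for all $i$ and $j$.
\end{definition}

The {\em social welfare} of $\mathbf{A}$ is $\SW(\mathbf{A})=\sum_i v_i(A_i)$, and its largest possible value is $\OPT=\sum_{g\in M}\max_i v_i(g)$. We call $\OPT-\SW(\mathbf{A})$ the {\em loss} of $\mathbf{A}$.

\begin{definition}
The {\em price of EF1} for $n$ agents is the supremum, over all instances with $n$ agents, of
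\[
\frac{\OPT}{\max\{\SW(\mathbf{A}) : \mathbf{A}\text{ is EF1}\}}.
\]
\end{definition}

To bound the price by $\lambda/(\lambda-1)$, it therefore suffices to find in every instance an EF1 allocation with loss at most $\OPT/\lambda$.

Without the ternary restriction, the price of EF1 is $\Theta(\sqrt n)$, with the lower bound due to \citet{Bei} and the upper bound to \citet{BBS}. For two agents it is $8/7$~\citep{Bei,Li}. \citet{KV} observed that the $\Omega(\sqrt n)$ bound survives for ternary valuations. Their main results are the value $12/11$ for two agents and the interval $[1.2,1.256]$ for three, and theirs are the only earlier proofs of these results that we know of.

\subsection{Our Contribution}
Both upper-bound arguments in \citep{KV} first reduce to a worst-case instance of a special form. For three agents, they then divide a sequence of maximum-weight matchings into phases and maximize a rational function under two competing constraints, arriving at $\frac{3}{586}(137+11\sqrt{97})\approx 1.256$.

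We work directly with an arbitrary instance. Our algorithms give items only to agents who like them, so each misallocated item costs exactly
\[
d:=a-b,
\]
and it remains to count these items. Each case of the analysis consists of one count, one use of normalization and one quadratic inequality. No reduction to special instances, matchings or calculus is needed.

This gives $12/11$ for two agents (Theorem~\ref{thm:two}) and $5/4<1.256$ for three (Theorem~\ref{thm:three}), both in polynomial time. With two small examples, these theorems establish the bounds of \citep{KV} on the price of EF1. We then close the gap for three agents by improving $5/4$ to $6/5$ (Theorem~\ref{thm:tight}). A reader who only wants the earlier bounds can skip this last step.

Our algorithms differ from the algorithms M2RR and RMM of \citep{KV}. For two agents a change is necessary, because M2RR can exceed the ratio $12/11$ (Remark~\ref{rem:m2rr}). We make no claim about RMM.

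\subsection{Other Related Work}
The price of fairness originates with \citet{Bertsimas} and \citet{CKKK}. Ternary values have also been studied for maximin shares~\citep{AMNS} and for Nash and egalitarian welfare~\citep{FVZ}.

Our algorithms are assembled from known parts. For two agents, we start from an optimal allocation and move items until the envious agent is EF1. This is essentially the algorithm of \citet{Bei}, which adapts the adjusted winner procedure~\citep{BT}. We settle ties by serving an unenvied agent, as in \citet{LMMS}. For three agents, we begin by balancing the items of high value. This step is familiar from Nash welfare maximization with binary~\citep{BKV} and two-valued~\citep{Akrami} valuations, and the terms heavy and light come from the latter setting. The agents then pick in rounds. The proof that this is EF1 is the standard one for {\sc Round-Robin}~\citep{CKMPSW}, which is known to allow a new order in each round (see, e.g., \citep{CSY}). Breaking ties in favor of items that others value less is an idea of \citep{KV}.

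\section{A Lower Bound for $n$ Agents}
For completeness, we recall why one restricts attention to few agents. The example is that of \citet{KV}, who adapted it from \citet{Bei}, and it is not used later.

\begin{theorem}
Normalized additive ternary instances with $n\geq4$ agents have price of EF1 at least $\lfloor\sqrt n\rfloor/2$.
\end{theorem}

\begin{proof}
Let $r=\lfloor\sqrt n\rfloor$ and take $r$ blocks of $r$ items. Each block has a specialist, who values its items at $r$ and all others at $0$. The other $n-r$ agents value every item at $1$. In an EF1 allocation, either all of these $n-r$ agents get an item, or one of them gets nothing and then nobody gets two items. Either way the specialists hold at most $r$ items in total. The welfare is thus at most $2r^2$, whereas $\OPT=r^3$.
\end{proof}

\section{Two Agents}
The lower bound is a rescaling of the example in \citep{KV}.

\begin{theorem}
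Normalized additive ternary instances with two agents have price of EF1 at least $12/11$.
\end{theorem}

\begin{proof}
Let $v_1=(3,3,3,0)$ and $v_2=(2,2,2,3)$. The only allocation of welfare $\OPT=12$ gives agent $2$ just the last item, and it is not EF1. Every other allocation has welfare at most $11$.
\end{proof}

The matching upper bound is attained by Algorithm~\ref{alg:two}. Call an item $g$ {\em tied} if $v_1(g)=v_2(g)$.

\begin{algorithm}[ht]
\caption{\sc Split-and-Transfer}\label{alg:two}
Give each item that is not tied to the agent who values it more\;
\For{each tied item $g$}{
  Give $g$ to an agent $j$ whose current value $v_j(A_j)$ is smallest\;
}
\If{some agent $i$ is not EF1 towards the other agent $j$}{
  Move items that $i$ likes from $A_j$ to $A_i$, one at a time, until $i$ is EF1 towards $j$\;
}
\end{algorithm}

\begin{theorem}\label{thm:two}
On every normalized additive ternary instance with two agents, Algorithm~\ref{alg:two} finds in polynomial time an EF1 allocation of welfare at least $\frac{11}{12}\OPT$.
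\end{theorem}

\begin{proof}
Let $(O_1,O_2)$ be the allocation before any item is moved. It is optimal, so we may assume that it is not EF1, say because agent $2$ is not EF1 towards agent $1$. Just before agent $1$ receives a tied item we have $v_2(A_1)\leq v_1(A_1)\leq v_2(A_2)$. Hence $O_1$ has no tied item, since removing the last one would end the envy. Each item of $O_1$ that agent $2$ likes is therefore worth $a$ to agent $1$ and $b$ to agent $2$. Let $k$ be the number of these items, and let $r=v_2(O_2)$. Then $\OPT\geq ka+r$, and normalization gives $ka\leq v_1(M)=v_2(M)=kb+r$, that is,
\begin{equation}\label{eq:two-norm}
kd\leq r.
\end{equation}
Suppose that $c\geq1$ items are moved, so that the loss is $cd$. Agent $2$ was not EF1 before the last move, so
\begin{equation}\label{eq:two-stop}
r+(c-1)b<(k-c)b.
\end{equation}
Multiplying by $a/b>1$ gives $r+(c-1)a<(k-c)a$. Since $v_1(O_2)\leq r$, agent $1$ has no envy at the end once a moved item is removed from $A_2$. The output is thus EF1.

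It remains to show that $\OPT\geq 12cd$. Put $s=k+1-2c$, so that \eqref{eq:two-stop} reads $r<sb$. By \eqref{eq:two-norm}, $r$ is positive. Hence $r\geq b$ and $s\geq2$.

\medskip\noindent
{\bf Case 1: $s=2$.} As $r<2b$, the bundle $O_2$ is a single item, and $r\leq a$. Using \eqref{eq:two-norm} and $(k-2)(k-3)\geq0$,
\[
\OPT\geq(k+1)r\geq k(k+1)d\geq 6(k-1)d=12cd.
\]

\noindent
{\bf Case 2: $s\geq3$.} By \eqref{eq:two-norm}, $b>r/s\geq kd/s$. Using $(k-2s)^2\geq0$,
\[
\OPT\geq kb+2kd\geq\Big(\frac{k^2}{s}+2k\Big)d\geq(6k-4s)d\geq6(k+1-s)d=12cd. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:m2rr}
Theorem~3.2 in the arXiv version of \citep{KV} states the same guarantee for M2RR, in which the agents alternately take a favorite item, starting with the agent who has more items of value $a$. Suppose that seven items are worth $7$ to agent $1$ and $4$ to agent $2$, and three more are worth $0$ to agent $1$ and $7$ to agent $2$. Both totals are $49$, and $\OPT=70$. M2RR gives agent $2$ two of the first seven items, so its welfare is $64$, and $70/64>12/11$. This instance is missed by the reduction in \citep{KV} to a single item of value $0$. By Theorem~\ref{thm:two}, the price of EF1 stated there is nevertheless correct.
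\end{remark}

\section{Three Agents}
The next bound was obtained in \citep{KV} with six items; three are enough.

\begin{theorem}\label{thm:three-lower}
Normalized additive ternary instances with three agents have price of EF1 at least $6/5$.
\end{theorem}

\begin{proof}
Let $v_1=(2,2,0)$ and $v_2=v_3=(1,1,2)$. An allocation of welfare $\OPT=6$ gives agent $1$ the first two items and leaves another agent with nothing, so it is not EF1. Every other allocation has welfare at most $5$.
\end{proof}

For the upper bound, scale the values so that $a=1$ and hence $b+d=1$. An item is {\em heavy} if some agent values it at $1$, and {\em light} otherwise. Algorithm~\ref{alg:three} first splits the heavy items into {\em reserves} $R_1,R_2,R_3$, where agent $i$ values every item of $R_i$ at $1$, and balances them. Each balancing move decreases $\sum_i|R_i|^2$, so after at most $|M|^2$ moves we have
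\begin{equation}\label{eq:balance}
|R_j|\geq|R_i|+2\quad\Longrightarrow\quad v_i(g)\leq b\ \text{ for all }g\in R_j.
\end{equation}
From then on the sets $R_i$ are fixed, and the agents pick items in rounds, with one turn each per round. An item is {\em available} until it is picked, and a reserve is {\em open} as long as it contains an available item. Since every item is liked by someone, each round allocates at least one item.

\begin{algorithm}[ht]
\caption{\sc Round-Robin-with-Reserves}\label{alg:three}
Put each heavy item $g$ in the reserve $R_i$ of one agent $i$ with $v_i(g)=1$\;
\While{there are $i$, $j$ and $g\in R_j$ with $v_i(g)=1$ and $|R_j|\geq|R_i|+2$}{
  Move $g$ from $R_j$ to $R_i$\;
}
\While{some item is available}{
  Each agent whose reserve is open takes an available item from it\;
  Each other agent, in turn, takes an available item that she values most, or passes if she likes none. Among equally good items she prefers a light one, and failing that, one from a reserve with the most available items\;
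}
\end{algorithm}

\begin{theorem}\label{thm:three}
On every normalized additive ternary instance with three agents, Algorithm~\ref{alg:three} finds in polynomial time an EF1 allocation of welfare at least $\frac45\OPT$.
\end{theorem}

\begin{proof}
Count a pass as a pick of value $0$. Agent $i$ always takes a best available item, so she values her pick in any round at least as much as agent $j$'s pick in the next round. Summing over the rounds, she does not envy $j$ once $j$'s first-round pick is removed. Hence the allocation is EF1.

Call a pick from another agent's reserve a {\em raid}, and let $c$ be the number of raids. Any other pick gives an item to an agent who values it most, so the loss is at most $cd$. Assume that $c\geq1$, and name the agents so that the first raid is made by agent $3$, in round $t+1$.

Consider the moment just before this raid. Agent $3$ has used up her reserve, so $|R_3|\leq t$. The owner of an open reserve has taken $t+1$ items from it and nothing else, so that reserve has size at least $t+2$. By \eqref{eq:balance},
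\begin{itemize}
\item[(i)] agent $3$ values every item of an open reserve, available or not, at most $b$.
\end{itemize}
In particular, the item she is about to take is worth $b$ to her. By the tie-breaking rule, she likes no available light item. Therefore
\begin{itemize}
\item[(ii)] every item outside the open reserves that agent $3$ likes is already held by an agent whose reserve is not open.
\end{itemize}
At this moment either one or two reserves are open.

\medskip\noindent
{\bf Case 1: one reserve, say $R_1$, is open.}
Let $k=|R_1|$. Let $s$ be the total number of turns that agents $2$ and $3$ have had so far, and let $S$ be the set of items they hold. By normalization, (i) and (ii), we have $k\leq v_1(M)=v_3(M)\leq kb+v_3(S)$. Thus
\begin{equation}\label{eq:one-open}
kd\leq v_3(S)\leq s\qquad\text{and}\qquad \OPT\geq k+v_3(S)\geq k(1+d).
\end{equation}
All raids are on $R_1$, and agent $1$ takes an item of $R_1$ in every round up to and including that of the last raid. There are thus at most $k-c$ such rounds. Counting the turns of agents $2$ and $3$ in them gives $s+c\leq2(k-c)$. Hence $3c\leq 2k-s\leq k(2-d)$, and
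\begin{equation}\label{eq:ratio}
\frac{cd}{\OPT}\leq\frac{d(2-d)}{3(1+d)}<\frac15.
\end{equation}
The last inequality is $5d^2-7d+3>0$, which holds because the discriminant is negative.

\medskip\noindent
{\bf Case 2: both $R_1$ and $R_2$ are open.}
Let $x=\max\{|R_1|,|R_2|\}-t$, so that each reserve has at most $x$ available items at the start of round $t+1$. Suppose that agent $3$ likes $p$ items of $R_1\cup R_2$ and does not like the other $q$. By normalization, (i) and (ii), we have $x+t\leq v_3(M)\leq pb+t$, so $x\leq pb$. We claim that
\begin{equation}\label{eq:count}
6c\leq4x+q.
\end{equation}
This finishes the proof, because $4bd\leq(b+d)^2=1$ then gives
\begin{equation}\label{eq:two-open}
6cd\leq4pbd+qd\leq p+q\leq\OPT.
\end{equation}

If only one reserve is ever raided, its owner takes one of its items in each round with a raid, and a round has at most two raids. So $c\leq2x/3$, which implies \eqref{eq:count}.

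Suppose that both reserves are raided. Give each item of $R_1\cup R_2$ that is available at the start of round $t+1$ weight $2$ if agent $3$ likes it, and weight $3$ otherwise. The total weight is at most $4x+q$. It suffices to show that a round with a raid has only one raid and removes weight at least $6$.

If both reserves are open at the start of the round, only agent $3$ raids, and three weighted items are taken. Otherwise, say only $R_1$ is open. It then starts the round with at least two available items, while $R_2$ has none. The last raid on $R_2$ was made by agent $3$, at the end of an earlier round. In each round since, $R_1$ has lost at least one item and $R_2$ at most one. So $R_1$ had at least two more available items than $R_2$ just after that raid, and at least one more just before it. By (i) and the tie-breaking rule, agent $3$ liked no item that was then available in $R_1$. In the present round, therefore, only agent $2$ raids, and the two items taken from $R_1$ have weight $3$ each. This proves \eqref{eq:count}.
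\end{proof}

The bounds of \citep{KV} are now established. The proof in fact gives loss at most $\OPT/6$, except in Case~1 with $b<1/2$. There, an item from an agent's own reserve outweighs two items of value $b$, which allows agent $1$ to keep more.

\begin{theorem}\label{thm:tight}
Normalized additive ternary instances with three agents have price of EF1 exactly $6/5$. In each of them, an EF1 allocation of welfare at least $\frac56\OPT$ can be found in polynomial time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:three-lower}, it suffices to prove the second statement. Run Algorithm~\ref{alg:three} and keep the notation of the previous proof. If there is no raid, there is no loss, and Case~2 is settled by \eqref{eq:two-open}. In Case~1 with $d\leq1/2$, the middle term of \eqref{eq:ratio} is at most $1/6$, because $(1-d)(1-2d)\geq0$.

Consider Case~1 with $d>1/2$. Since $k\geq t+2$, \eqref{eq:one-open} gives $s\geq kd>1$. Thus $s\geq2$, and $s\leq 2t+1$ implies $t\geq1$. If $k=t+2$, the first raid takes the last item of $R_1$, so $c=1$ and $\OPT\geq3(1+d)\geq6cd$. We may therefore assume that $k\geq t+3\geq|R_2|+2$. By \eqref{eq:balance}, agents $2$ and $3$ both value every item of $R_1$ at most $b<1/2$.

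Let $z=\min\{|R_2|,|R_3|\}\leq t$. Return to the moment just before the first raid, give agent $1$ a bonus of $z$ available items of $R_1$ (all of them, if fewer remain), and resume the algorithm. Each of agents $2$ and $3$ values her own first $z$ picks at $z$. She values agent $1$'s first $z$ picks together with the bonus at most $2zb\leq z$. Comparing picks as before from round $z+1$ on, she is EF1 towards agent $1$. The argument for the other pairs of agents is unchanged, so the new allocation is EF1.

Now let $c$ count the raids in the new run, and assume that $c\geq1$. Then the whole bonus was given, and the count of turns becomes $s+c\leq2(k-z-c)$. Each of $R_2$ and $R_3$ was used up by its owner in at most $\lceil s/2\rceil\leq 2s/3$ turns. So $S$ has at most $z+2s/3$ heavy items, and
\[
kd\leq v_3(S)\leq sb+(z+2s/3)d,\qquad\text{which gives}\qquad s\geq\frac{3d}{3-d}\,(k-z).
\]
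It follows that $3c\leq2(k-z)-s\leq\frac{6-5d}{3-d}\,(k-z)$. Finally, $\OPT\geq k(1+d)$, and for $1/2<d<1$ we have $d(6-5d)\leq9/5$ and $(3-d)(1+d)\geq15/4$. Therefore
\[
\frac{cd}{\OPT}\leq\frac{d(6-5d)}{3(3-d)(1+d)}\leq\frac4{25}<\frac16. \qedhere
\]
\end{proof}

\end{document}
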